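# Latent Geometry, Graph Neural Networks, and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large random graph, a message passing network without node identifiers measures only the densities of trees. Whether this suffices to recover the latent distribution of a random geometric graph has been open, and we settle the question for the Gaussian kernel. Among compactly supported densities on $\mathbb R^d$, tree densities determine, up to rigid motion, every one whose covariance has at least $d-4$ distinct eigenvalues. The number $d-4$ cannot be lowered. It follows that ordinary graph neural networks are universal on these models. We also show that the latent distribution can be estimated from a single graph of average degree $n^{-o(1)}$, and in general not from a sparser one.

## 1 Introduction

A random geometric graph is formed by drawing hidden positions from a distribution $P$ and joining pairs with a probability that decreases with distance. As the graph grows, a graph neural network converges to a limit that depends only on $P$. How much of $P$ this limit retains determines which tasks the network can solve on large graphs.

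For general random graphs it can retain very little: all models with the same constant degree function give the same output. Keriven et al. (2021) therefore added node identifiers, and proved universality for several models. For distinguishing latent distributions under a radial kernel, their theorem covers symmetric distributions on an interval, using an input that converges only when the edge weights are observed without noise. They left non-symmetric distributions open. For ordinary networks under a radial kernel, they gave neither a proof of universality nor a counterexample.

The difficulty is that an ordinary network has a single averaging operator. Its bandwidth is fixed, it is weighted by the unknown distribution, and it is evaluated only where there are nodes. We show that for the Gaussian kernel, this operator nevertheless controls averages at every scale, throughout the ambient space. This gives access to the Laplacian and to inner products of gradients, and from them to the geometry. Specifically, we

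1. Prove that tree densities identify the latent distribution in every dimension, under a condition on the covariance that is vacuous for $d\le5$ (Theorem 1)
2. Deduce that networks without identifiers are universal, at the level of graphs and of nodes (Corollary 3)
3. Determine the sparsity at which the latent distribution can be learned from one graph (Theorem 4)
4. Show that the hypothesis on the support cannot be dropped and that the eigenvalue count is sharp (Example 1 and Proposition 5).

**Related Work.** Message passing is bounded by color refinement (Morris et al., 2019; Xu et al., 2019), which is equivalent to counting trees (Dvořák, 2010; Dell et al., 2018). Grebík and Rocha (2022) extended this equivalence to graphons, and Böker et al. (2023) proved universality modulo the resulting relation. These results do not say which geometric models the relation identifies. Completeness has also been studied for finite point clouds (Pozdnyakov and Ceriotti, 2022; Delle Rose et al., 2023; Hordan et al., 2024). There the network is given the pairwise distances and may apply arbitrary functions to them.

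Estimators of latent distances use growing degrees (Araya and De Castro, 2019; Arias-Castro et al., 2021). Bickel et al. (2011) introduced the method of moments for sparse graphs, with identifiability under spectral nondegeneracy assumptions on the kernel operator. Our estimator is of their type.

The passage from an algebra closed under the Laplacian to a Riemannian submersion follows Mendes and Radeschi (2020), who treat polynomial algebras. Our analysis of the fibers uses the methods of low-dimensional metric foliations (Gromoll and Grove, 1988) and the work of Cartan (1939, 1940) on isoparametric hypersurfaces.

## 2 Tree Densities

Let $P$ be a compactly supported probability measure on $\mathbb R^d$, and put
$$W(x,y)=e^{-|x-y|^2/2},\qquad T_P\phi(x)=\int W(x,y)\phi(y)\,dP(y).$$
Any other fixed bandwidth reduces to this one by scaling. For $0<\lambda_n\le n$, the graph $G_n$ has hidden i.i.d. positions $x_1,\dots,x_n\sim P$. Given the positions, its edges are independent, with probabilities $(\lambda_n/n)W(x_i,x_j)$. Its average degree is of order $\lambda_n$.

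The *density* of a finite graph $\tau$ is
$$t(\tau,P)=\int\prod_{ij\in E(\tau)}W(x_i,x_j)\prod_{i\in V(\tau)}dP(x_i).$$
If $\tau$ is a rooted tree, fixing the root at $x\in\mathbb R^d$ and integrating over the other vertices gives the *tree feature* $\tau_P(x)\in[0,1]$. The *color* $c_P(x)$ is the sequence of all tree features at $x$.

**Example 1.** Let $P$ put masses $\frac8{17},\frac1{17},\frac8{17}$ at $-\ell,0,\ell\in\mathbb R$, where $W(0,\ell)=\frac12$. Let $Q$ be uniform on $\{-\ell',\ell'\}$, where $W(-\ell',\ell')=\frac1{17}$. Both $T_P1$ and $T_Q1$ equal $\frac9{17}$ on the respective supports. Hence every tree with $m$ edges has density $(\frac9{17})^m$ in both models. Tree densities thus fail to separate even symmetric distributions on an interval.

In this example each support lies in a level set of an entire function. We call $P$ *thick* if it is compactly supported and no nonzero entire function on $\mathbb C^d$ vanishes on its support.

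**Remark.** Every compactly supported density is thick. When $d=1$, thick means that the support is compact and infinite. Low-dimensional supports can also be thick. An example is the smooth curve $(t,e^{-1/t},\dots,e^{-1/t^{d-1}})$, $0\le t\le1$, on which each coordinate vanishes at $t=0$ faster than every power of the preceding one.

### 2.1 Identifying the Latent Distribution

We call $P$ *admissible* if it is thick and its covariance matrix has at least $d-4$ distinct eigenvalues. A *rigid motion* is any isometry of $\mathbb R^d$, including reflections. Two distributions are *congruent* if a rigid motion carries one to the other.

**Theorem 1.** *Let $P$ be admissible and $Q$ be thick, and suppose that $t(\tau,P)=t(\tau,Q)$ for every tree $\tau$. Then $Q=R_\#P$ for a rigid motion $R$. Moreover, whenever $c_P(x)=c_Q(y)$, the motion can be chosen so that $Rx=y$.*

The proof is in Appendix C. Its main ingredient is the following mean value property, which needs no assumption on the covariance.

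**Proposition 2.** *Let $P$ and $Q$ be thick, with equal tree densities, and let $c_P(x)=c_Q(y)$. For every $\rho>0$, the color $c_P$ of a uniform point in $B(x,\rho)$ has the same law as the color $c_Q$ of a uniform point in $B(y,\rho)$.*

The balls here carry Lebesgue measure, and need not meet the supports. The proposition is proved in Appendix B.

## 3 Tree Densities and Neural Networks

We give two consequences of Theorem 1, one for approximation and one for estimation. Throughout this section, the distributions are supported in a closed ball $\mathcal X\subset\mathbb R^d$ and carry the weak topology.

### 3.1 Universal Approximation

The continuous graph neural network of Keriven et al. (2020, 2021) starts from $f^{(0)}=1$ and computes
$$f^{(\ell+1)}=\mathrm{ReLU}\Big(\sum_{k=0}^{K}B^{(\ell)}_kT_P^kf^{(\ell)}+b^{(\ell)}\Big),$$
with matrices $B_k^{(\ell)}$ and biases $b^{(\ell)}$. For a scalar-valued multilayer perceptron $g$, the node output is $\Phi_P=g\circ f^{(L)}$ and the graph output is $\bar\Phi_P=g(\int f^{(L)}dP)$. When $\lambda_n\gtrsim\log n$, these are the limits of the same network run on $G_n$, with $T_P$ replaced by the adjacency matrix divided by $\lambda_n$ (Keriven et al., 2021, Theorem 1).

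**Corollary 3.**

*(a) Let $\mathcal P$ be a compact family of admissible distributions. Every continuous function on $\mathcal P$ that agrees on congruent distributions is a uniform limit of functions $P\mapsto\bar\Phi_P$.*

*(b) Let $P$ be admissible. A function $\phi\in C(\mathcal X)$ is a uniform limit of functions $\Phi_P$ if and only if $\phi(Rx)=\phi(x)$ whenever $R$ is a rigid motion preserving $P$ and $x,Rx\in\mathcal X$.*

For $d\le5$, one may take $\mathcal P$ to be all densities on $\mathcal X$ bounded by a given constant. In any dimension, one may take those whose covariance eigenvalues are also separated by a given gap. The proof is in Appendix D.1.

### 3.2 Learning from a Sparse Graph

At bounded degree, a typical node has too few edges to be located, and the graph may have no large component. Trees can still be counted. Write $\mathsf d(P,Q)=\min_R\mathsf W_1(R_\#P,Q)$ for the Wasserstein distance modulo rigid motions, and assume that $\lambda_n$ is known.

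**Theorem 4.**

*(a) Suppose that $n^\delta\lambda_n\to\infty$ for every $\delta>0$. For every compact family $\mathcal P$ of admissible distributions, there are estimators $\hat P_n=\hat P_n(G_n)$ such that*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathsf d(\hat P_n,P)\to0 .$$

*(b) Otherwise, there are two admissible smooth densities, not congruent, for which the total variation distance between the laws of $G_n$ tends to zero along a subsequence.*

The two parts are proved in Appendices D.2 and D.3.

## 4 Indistinguishable Densities

We now show that the eigenvalue count in Theorem 1 is sharp in every dimension where it is a restriction. For $x=(p,q)\in\mathbb R^3\times\mathbb R^3$, consider the quartic of Cartan (1940),
$$F(x)=8|p\times q|^2-|x|^4 .$$
Let $\eta$ be a smooth radial probability density supported in the unit ball of $\mathbb R^6$, and let $P_\pm$ have densities $(1\pm F)\eta$.

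**Proposition 5.** *The distributions $P_+$ and $P_-$ have equal tree densities and are not congruent. For every $d\ge6$, there is such a pair of smooth, compactly supported densities on $\mathbb R^d$ whose covariances have $d-5$ distinct eigenvalues.*

The proof is in Appendix D.4. The kernel matters as well. For the strictly decreasing kernel $1-|x-y|^2/4$ on the unit ball, all tree features of a centrally symmetric distribution are radial. Its tree densities therefore depend only on the law of $|x|$, so Theorem 1 does not extend to all decreasing analytic kernels.

## 5 Conclusion

Under the Gaussian kernel, color refinement loses nothing about an admissible distribution except its position and orientation. Node identifiers are therefore not needed for universality on these models, and growing degrees are not needed for consistent estimation. Our results are qualitative: they give no bounds on depth, width, or estimation rate. Such bounds remain open, as does a description of the other kernels for which Theorem 1 holds.

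## Appendix A. Tree Features and the Gaussian Kernel Space

Let $\mathcal T$ be the real span of the rooted trees. It is an algebra under gluing at the root, and the single vertex is its unit. Let $T:\mathcal T\to\mathcal T$ attach a new root to the old one by an edge. Extending our notation linearly,
$$(fg)_P=f_Pg_P,\qquad (Tf)_P=T_Pf_P,\qquad t(f,P)=\int f_P\,dP .$$
Each $f_P$ is bounded on $\mathbb R^d$ and extends to an entire function.

Let $\mathcal H$ be the real reproducing kernel Hilbert space of $W$. It consists of the entire functions, real on $\mathbb R^d$, for which
$$\|h\|^2=\pi^{-d}\iint|h(x+iy)|^2e^{-2|y|^2}\,dx\,dy=c_d\int|\hat h(\xi)|^2e^{|\xi|^2/2}\,d\xi\tag{1}$$
is finite (Bargmann, 1961; Steinwart et al., 2006). It contains every real band-limited $L^2$ function. The reproducing property gives $\sup_{\mathbb R^d}|h|\le\|h\|$ and, for finite signed measures $\mu$,
$$\Big\langle\int W(\cdot,t)\,d\mu(t),\,h\Big\rangle=\int h\,d\mu .\tag{2}$$

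Suppose that $a$ is entire and $g,h,ag,ah\in\mathcal H$. Since $|g\,\overline{ah}|=|ag|\,|h|$ pointwise, the Cauchy–Schwarz inequality in the first integral of (1) gives
$$|\langle g,ah\rangle|\le\|ag\|\,\|h\| .\tag{3}$$
This is the familiar hyponormality of multiplication operators on such spaces.

The constant function does not belong to $\mathcal H$. We approximate it by $\chi_\epsilon(z)=\exp(-\frac\epsilon2\sum_jz_j^2)$, where $0<\epsilon\le\frac12$.

**Lemma 6.** *Let $a=(Tf)_P$ with $f\in\mathcal T$.*

1. *We have $\chi_\epsilon\in\mathcal H$, and $\langle\chi_\epsilon,g\rangle\to(2\pi)^{-d/2}\int g\,dx$ as $\epsilon\to0$, for every $g\in\mathcal H\cap L^1(\mathbb R^d)$.*
2. *We have $a\chi_\epsilon\in\mathcal H$, and $a\chi_\epsilon\to a$ in $\mathcal H$.*
3. *The subspace $\{h\in\mathcal H:ah\in\mathcal H\}$ is dense.*

*Proof.* We have $\chi_\epsilon=\int W(\cdot,t)\theta_\epsilon(t)\,dt$, where
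$$\theta_\epsilon(t)=(2\pi(1-\epsilon))^{-d/2}\exp\Big(-\frac{\epsilon|t|^2}{2(1-\epsilon)}\Big).$$
Part 1 follows from (2) and dominated convergence.

Since $P$ has compact support, $|a(x+iy)|\le Ce^{-|x|^2/4+|y|^2/2}$. Every real translate of $\chi_\epsilon$ is bounded by $e^{|y|^2/4}$. For their product, the integrand in (1) is thus at most $C^2e^{-|x|^2/2-|y|^2/2}$. This proves part 2 by dominated convergence.

The same bound shows that the subspace in part 3 contains all translates of $\chi_{1/2}$. A function $g$ orthogonal to these satisfies $\theta_{1/2}*g=0$, so $g=0$. ∎

## Appendix B. Proof of the Mean Value Property

Let $P$ and $Q$ be thick, with equal tree densities. Let $\mathcal Z$ be the disjoint union of two copies of $\mathbb R^d$, colored by $c=c_P$ on the first and by $c=c_Q$ on the second. Write $z\sim z'$ if $c(z)=c(z')$. A function on $\mathcal Z$ is *basic* if it is constant on color classes, including across the two copies. Each $f\in\mathcal T$ gives a basic function $(f_P,f_Q)$.

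We will show that for every continuous basic function $u$,
$$\int_{B(z,\rho)}u=\int_{B(z',\rho)}u\qquad\text{whenever }z\sim z',\ \rho>0 .\tag{4}$$
Taking $u$ to be a continuous function of the color gives Proposition 2.

### B.1 Two Partial Isometries

Since $\int f_P^2\,dP=t(f^2,P)$, the rule $f_P\mapsto f_Q$ is an isometry between subspaces of $L^2(P)$ and $L^2(Q)$. Extend it by continuity to the closure, and by zero on the orthogonal complement. The resulting map $\Theta$ is the intertwining operator of fractional isomorphism (Grebík and Rocha, 2022). It satisfies
$$\Theta(f_P\phi)=f_Q\,\Theta\phi\qquad(f\in\mathcal T,\ \phi\in L^2(P)).\tag{5}$$
Indeed, this is clear when $\phi$ is a limit of combinations of tree features. If $\phi$ is orthogonal to all tree features, then so is $f_P\phi$, and both sides vanish.

Let $V_P$ be the closure of $\{(Tf)_P:f\in\mathcal T\}$ in $\mathcal H$. By (2), $\|(Tf)_P\|^2=t(f\cdot Tf,P)$. Hence $(Tf)_P\mapsto(Tf)_Q$ extends to a unitary map $V_P\to V_Q$. Extend it by zero on $V_P^\perp$ to an operator $U$ on $\mathcal H$. Exchanging $P$ and $Q$ in this construction gives $U^*$.

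The two maps agree on the support:
$$Uh=\Theta h\quad Q\text{-almost everywhere, for all }h\in\mathcal H .\tag{6}$$
On $V_P$ this holds by definition and continuity. If $h\perp V_P$, then $\int hf_P\,dP=0$ for all $f$ by (2), so both sides vanish.

Now suppose that $h$ and $f_Ph$ lie in $\mathcal H$. By (5) and (6), the entire functions $U(f_Ph)$ and $f_QUh$ agree on the support of $Q$. By thickness they agree everywhere. This and the symmetric argument give
$$U(f_Ph)=f_Q\,Uh,\qquad U^*(f_Qh)=f_P\,U^*h,\tag{7}$$
each valid whenever $h$ and the product on its left side lie in $\mathcal H$.

### B.2 Recovering Lebesgue Measure

Fix $a\in T\mathcal T$, and let $h\in\mathcal H$ satisfy $a_Ph\in\mathcal H$. Using (7), then (3), then (7) again,
$$
\begin{aligned}
|\langle\chi_\epsilon,\ a_QUh-a_Ph\rangle|
&=|\langle U^*\chi_\epsilon-\chi_\epsilon,\ a_Ph\rangle|\\
&\le\|a_PU^*\chi_\epsilon-a_P\chi_\epsilon\|\,\|h\|\\
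&=\|U^*(a_Q\chi_\epsilon)-a_P\chi_\epsilon\|\,\|h\| .
\end{aligned}
$$
By Lemma 6(2), the last line tends to $\|U^*a_Q-a_P\|\,\|h\|=0$. The functions $a_P,a_Q$ are integrable and $h,Uh$ are bounded, so Lemma 6(1) gives
$$\int_{\mathbb R^d}a_Q\,Uh\,dx=\int_{\mathbb R^d}a_P\,h\,dx .\tag{8}$$
Both sides are continuous in $h$. By Lemma 6(3), equation (8) holds for every $h\in\mathcal H$.

### B.3 Radial Multipliers

Let $H$ be convolution with the standard Gaussian density. It is the Fourier multiplier $e^{-|\xi|^2/2}$, so it is bounded and self-adjoint on $\mathcal H$ by (1).

By (2), equation (8) says that $U^*Ha_Q=Ha_P$. In particular, $Ha_P\in V_P$. By symmetry, $UHa_P=Ha_Q$. Thus $H\oplus H$ preserves the closed subspace
$$\mathcal G=\{(h,Uh):h\in V_P\}\subset\mathcal H\oplus\mathcal H .$$
By the spectral theorem, so does every bounded real Borel function of $H\oplus H$. Since $e^{-|\xi|^2/2}$ is injective in $|\xi|$, *every bounded real radial Fourier multiplier preserves $\mathcal G$.*

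### B.4 Proof of Proposition 2

We first show that a pair $(g,g')\in\mathcal H\oplus\mathcal H$ lies in $\mathcal G$ if and only if it is a uniform limit on $\mathcal Z$ of pairs $(f_P,f_Q)$. One direction holds because convergence in $\mathcal H$ is uniform. Conversely, such a limit has $\Theta g=g'$. Then $Ug=g'$ by (6) and thickness. Likewise $U^*g'=g$, so $g\in V_P$. In particular, all elements of $\mathcal G$ are basic.

Let $\mathcal B$ consist of the band-limited pairs in $\mathcal G$. Products of band-limited $L^2$ functions are again band-limited and in $L^2$, so the characterization above shows that $\mathcal B$ is an algebra. The multipliers $\mathbf 1_{|\xi|\le N}$ show that $\mathcal B$ is dense in $\mathcal G$. Since $T\mathcal T$ and $1$ generate $\mathcal T$, the algebra $\mathcal B$ separates distinct colors.

Averaging over balls of radius $\rho$ is a bounded radial multiplier, so it maps $\mathcal B$ to basic functions. Hence (4) holds for $u\in\mathcal B+\mathbb R$. By the Stone–Weierstrass theorem, every continuous basic function is a uniform limit of such functions on the union of the two closed balls. This proves (4). ∎

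## Appendix C. Proof of Identifiability

We keep the setting of Appendix B. We first show that the color classes are locally the fibers of a Riemannian submersion, common to both copies of $\mathbb R^d$. We then match the two copies by a rigid motion.

### C.1 From Colors to a Submersion

**Lemma 7.**

1. *If $u,v$ are smooth and basic, so are $\Delta u$ and $\langle\nabla u,\nabla v\rangle$.*
2. *Let $z\sim z'$, and let $w$ lie in the same copy as $z$. There is $w'\sim w$ in the same copy as $z'$ with $|z'-w'|\le|z-w|$.*
3. *Every color class meets both copies.*

*Proof.* The mean of $u$ over $B(z,\rho)$ is $u(z)+\rho^2\Delta u(z)/(2d+4)+o(\rho^2)$. Hence $\Delta u$ is basic by (4). The identity $2\langle\nabla u,\nabla v\rangle=\Delta(uv)-u\Delta v-v\Delta u$ completes part 1.

For part 2, metrize the product topology on colors. Apply (4) with $u=(\delta-\operatorname{dist}(c(\cdot),c(w)))_+$ and $\rho=|z-w|+\delta$. This yields a point of $B(z',\rho)$ whose color is within $\delta$ of $c(w)$. Let $\delta\to0$ and use compactness.

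For part 3, the laws of $c_P$ under $P$ and of $c_Q$ under $Q$ have the same moments, since these are tree densities. The laws are therefore equal, and so are their supports $c_P(\operatorname{supp}P)$ and $c_Q(\operatorname{supp}Q)$. Thus some class meets both copies, and part 2 extends this to every class. ∎

The *rank* at a point is the dimension of the span of the gradients of the tree features there. It is basic, because the Gram matrices of these gradients are basic. Let $r$ be its maximum, put $k=d-r$, and call points of rank $r$ *regular*. By Lemma 7(3) and analyticity, the regular points form a dense open subset of each copy.

Take regular points $x\sim y$, one in each copy. Choose tree features $\pi=(f^1,\dots,f^r)$ whose gradients are independent at $x$, and hence at $y$. There are neighborhoods $\Omega\ni x$ and $\Omega'\ni y$, each mapped submersively by $\pi$ onto the same ball $N\subset\mathbb R^r$, with $k$-dimensional discs as fibers. Since $r$ is maximal, the color is constant on each disc.

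After shrinking $N$, the two discs over each $b\in N$ have the same color. Indeed, the first disc contains a point close to $x$, and Lemma 7(2) gives a point of the same color close to $y$. That point lies in the second disc.

Consequently, on $\Omega\sqcup\Omega'$, every smooth basic function is a smooth function of $\pi$. The functions $\langle\nabla f^i,\nabla f^j\rangle$ then define the inverse of a metric on $N$, for which $\pi:\Omega\sqcup\Omega'\to N$ is a Riemannian submersion. By the chain rule, $\Delta$ maps functions of $\pi$ to functions of $\pi$.

Write $L\sqcup L'$ for the fiber over $b$. We call $b$ *good* if, for all $p\in L$ and $p'\in L'$, there is a rigid motion $R$ with $Rp=p'$ and $\pi\circ R=\pi$ near $p$.

**Lemma 8.** *If $P$ is admissible, the good points are dense in $N$.*

We prove this in Appendix C.2 for $k\le2$, and in Appendix C.3 for $k\ge3$.

### C.2 Fibers of Dimension at Most Two

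Identify tangent vectors $X,Y$ of $N$ with their horizontal lifts. For vertical $v$, let $S_Xv=-(\nabla_vX)^{\mathrm{vert}}$ be the shape operator, and let $A_XY=(\nabla_XY)^{\mathrm{vert}}$. The tensor $A$ is skew, and $\langle\nabla_vX,Y\rangle=-\langle A_XY,v\rangle$.

We use the equations of O'Neill (1966) for a flat total space; see also Gromoll and Walschap (2009, Chapter 1). Along a horizontal line with velocity $X$, with $Y$ parallel in $N$ and a prime denoting the vertical covariant derivative,
$$3|A_XY|^2=\langle R^N(X,Y)Y,X\rangle,\qquad S_X'=S_X^2-A_XA_X^*,\qquad (A_XY)'=2S_XA_XY .\tag{9}$$
It follows that, for $X,Y\in T_bN$, the quantities
$$\operatorname{tr}S_X,\qquad|A_XY|^2,\qquad\operatorname{tr}S_X^2,\qquad\langle S_XA_XY,A_XY\rangle\tag{10}$$
are constant on $L\sqcup L'$. For the first, use $\Delta(u\circ\pi)=(\Delta_Nu)\circ\pi-\operatorname{tr}S_{\nabla u}$. The second is constant by the first equation in (9). The other two follow by differentiating these along horizontal lines and using the remaining equations.

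**Matching frames.** Let $e_1,\dots,e_r$ be an orthonormal basis of $T_bN$. Suppose that $L\sqcup L'$ has a smooth orthonormal vertical frame $v_1,\dots,v_k$ in which the coefficients of $A$, of $S$, and of the connection of the fiber are all constant. We claim that $b$ is then good.

Along the integral curves of each $v_i$, the position and the frame $(v,e)$ solve a linear differential equation whose coefficients are the same on $L$ and $L'$. The rigid motion matching the frames at $p$ and $p'$ therefore matches positions and frames on a neighborhood of $p$ in $L$. Since $\pi(q+X)=\exp_bX$ for $q\in L\sqcup L'$ and small horizontal $X$, this motion preserves $\pi$ near $p$. This proves the claim.

This settles $k=0$. If $k=1$, the square of the form $\langle A_XY,v_1\rangle$ is constant by (10). The form is therefore constant up to one sign on each disc, and we fix that sign by the choice of $v_1$. The coefficient of $S$ is its trace, and the connection coefficient vanishes.

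Now let $k=2$. By (10), whether the fiber is umbilic, and the rank of each $A_X$, depend only on $b$. If the fibers over an open set are umbilic, then (9) shows that $A_XA_X^*$ is scalar there, so each $A_X$ is zero or onto. Hence, for a dense set of $b$, one of the following holds:

- (i) $A=0$ on the fiber;
- (ii) some $A_X$ is onto the vertical plane;
- (iii) $A\ne0$, no $A_X$ is onto, and the fiber is not umbilic.

**The coefficients of $A$ and $S$.** In case (i) the normal bundle is flat, so the operators $S_X$ commute by the Ricci equation. Their two eigenvalues are linear forms in $X$, and (10) determines this pair of forms. If the forms differ, a common eigenframe gives constant coefficients. If they coincide, apply the matching argument along the geodesics of the fibers issuing from $p$ and $p'$, using parallel vertical frames. The coefficients along these geodesics are constant and equal, so $b$ is good.

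In cases (ii) and (iii), put $\omega=\langle A,v_1\rangle+i\langle A,v_2\rangle$. This nonzero skew form is an irreducible polynomial in $(X,Y)$, since a reducible bilinear form has rank one. The product $\omega\bar\omega$ is constant on $L\sqcup L'$ by (10). By unique factorization, $\omega$ is determined up to conjugation and multiplication by a unit scalar. We may thus choose the frame so that $\omega$ is constant.

In case (ii) this frame is unique, and hence smooth. For the dense set of $X$ with $A_X$ onto, the last quantity in (10) determines $S_X$. Thus $S$ has constant coefficients.

In case (iii), all nonzero $A_X$ have the same image. To see this, take $Y$ outside the kernels of $A_X$ and $A_{X'}$. By skewness, both images equal the image of $A_Y$. We may therefore take $\omega$ real, which fixes $v_1$. Then (10) determines, in turn, the linear forms $\langle S_Xv_1,v_1\rangle$ and $\langle S_Xv_2,v_2\rangle$, and the square of $\langle S_Xv_1,v_2\rangle$. Choosing the sign of $v_2$ on each disc makes all three constant.

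**The connection.** It remains to show that $\kappa_i=\langle\nabla_{v_i}v_1,v_2\rangle$ is constant. Let $n_{ij}\in T_bN$ be the components of the second fundamental form. Let $J_i$ be the matrix of the normal connection in the direction $v_i$, in the frame $e$. Both are now constant. The Codazzi equations read
$$
\begin{aligned}
\kappa_1(n_{11}-n_{22})+2\kappa_2n_{12}&=J_2n_{11}-J_1n_{12},\\
-\kappa_2(n_{11}-n_{22})+2\kappa_1n_{12}&=J_2n_{12}-J_1n_{22}.
\end{aligned}
$$
Two distinct solutions $(\kappa_1,\kappa_2)$ would force $n_{11}=n_{22}$ and $n_{12}=0$. Hence the $\kappa_i$ are constant if the fiber is not umbilic.

Only an umbilic fiber in case (ii) is left. The Ricci equation expresses the normal curvature $\kappa_1J_1+\kappa_2J_2+[J_1,J_2]$ in terms of $S$. In case (ii), $J_1$ and $J_2$ are linearly independent, so the $\kappa_i$ are again constant. This proves Lemma 8 for $k\le2$.

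### C.3 Fibers of Higher Dimension

**The covariance blocks.** Translate $P$ and $Q$ to have mean zero. Write $\Sigma$ for the covariance of $P$ on the first copy and of $Q$ on the second. The degree function $T1$ is basic, so by (4) the polynomials
$$x\mapsto(2\pi)^{-d/2}\int|x-w|^{2j}\,(T1)(w)\,dw$$
are basic.

For $j=1$ this polynomial is $|x|^2+\operatorname{tr}(\Sigma+I)$. Its minima on the two copies agree by Lemma 7(3), so the traces agree and $|x|^2$ is basic. By Lemma 7(1), the operator $x\cdot\nabla$ then preserves smooth basic functions. Hence the homogeneous parts of a basic polynomial are basic.

For $j=2$ the quadratic part is $4x^\top(\Sigma+I)x+2|x|^2\operatorname{tr}(\Sigma+I)$, so $x^\top\Sigma x$ is basic. Taking inner products of gradients shows that every $x^\top\Sigma^mx$ is basic. Taking Laplacians shows that $\operatorname{tr}\Sigma^m$ is the same on both copies. After an orthogonal change of coordinates for $Q$, we may assume that the two covariances coincide.

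Write $x=(x_1,\dots,x_s)$ for the decomposition into eigenspaces, which have dimensions $d_1,\dots,d_s$. Admissibility says that
$$\sum_i(d_i-1)=d-s\le4 .\tag{11}$$
By polynomial interpolation, each $|x_i|^2$ is basic. Hence the operators $D_i=x_i\cdot\nabla_i$ and $\Delta_i=\frac12[\Delta,D_i]$ preserve functions of $\pi$. So does the Laplacian of the $i$th unit sphere,
$$\mathcal L_i=|x_i|^2\Delta_i-D_i^2-(d_i-2)D_i .$$

We work over the dense open subset of $N$ where all $x_i\ne0$, and pass to smaller open sets as needed. The functions $|x_i|$ are independent, so $r\ge s$. Since $k\ge3$, (11) gives $r\le s+1$. If $r=s$, the $|x_i|$ are local coordinates on $N$, and any block orthogonal map taking $p$ to $p'$ shows that $b$ is good.

Let $r=s+1$. The $D_i$ descend to independent commuting vector fields on $N$. There are therefore local coordinates $(|x_1|,\dots,|x_s|,\phi)$ with $D_i\phi=0$ for all $i$. Locally, $\phi$ is a function on the product of the unit spheres. As $\mathcal L_i$ commutes with every $D_j$, it acts on functions of $\phi$ as
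$$\mathcal L_i=\alpha_i(\phi)\,\partial_\phi^2+\beta_i(\phi)\,\partial_\phi,$$
with the same coefficients on both copies. Here $\alpha_i$ is the squared length of the gradient of $\phi$ on the $i$th sphere.

We may assume that each $\alpha_i$ is either positive or identically zero, and we call block $i$ *active* in the first case. Number the blocks so that the first is active, and reparametrize $\phi$ so that $\alpha_1=1$. It suffices to match $\phi$ by orthogonal maps of the active blocks. On an inactive block, we use any orthogonal map taking $p_i$ to $p_i'$.

For an active block with $\alpha_i$ constant, the Bochner formula on the $i$th sphere gives
$$\alpha_i\beta_i'=-|\mathrm{Hess}_i\,\phi|^2-(d_i-2)\alpha_i .\tag{12}$$
Thus $\beta_i'<0$ if $d_i\ge3$. If $d_i=2$, then $\phi$ is affine in the angle on that circle, and $\beta_i=0$.

**One active block.** If $d_1=2$, then $\phi$ is arc length, and a rotation or reflection matches the two copies. Otherwise $3\le d_1\le5$ by (11). Let $\cot\vartheta_j$ be the principal curvatures at a point of the level set $\{\phi=t_0\}$ in $S^{d_1-1}$. The nearby level sets are parallel to it, so
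$$-\beta_1(t_0+t)=\sum_j\cot(\vartheta_j-t).$$
The poles of the right side determine the principal curvatures with their multiplicities. These are therefore constant, and the same on both copies. At most three of them are distinct.

We now use Cartan's classification (Cartan, 1939; Cecil and Ryan, 2015, Chapter 3). A connected hypersurface of $S^m$, $2\le m\le4$, with constant principal curvatures is an open part of a round hypersphere, a product of two round spheres, or a tube around the Veronese surface. Each of these is homogeneous, and is determined up to congruence by its principal curvatures.

Hence an orthogonal map matches the two level sets near the prescribed points. Since $\beta_1'<0$, we may choose $t_0$ with $\beta_1(t_0)\ne0$. The map then matches the normals, because it preserves the nonzero mean curvature vector. It therefore matches the signed distance $\phi-t_0$.

**Several active blocks.** Let $j\ne1$ be active. The operators $\mathcal L_1$ and $\mathcal L_j$ commute. The third-order term of their commutator shows that $\alpha_j$ is constant. The remaining terms show that $\gamma_j=\beta_j-\alpha_j\beta_1$ is constant and that $\gamma_j\beta_1'=0$. In particular $\beta_j'=\alpha_j\beta_1'$. By (12), either all active blocks have dimension two, or all have dimension at least three.

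In the first case, $\phi$ is an affine function of the angles, with slopes $\pm\sqrt{\alpha_i}$. Rotations and reflections of the circles match the two copies.

In the second case, (11) leaves exactly two active blocks, both of dimension three, and $\gamma_2=0$. Each Hessian in (12) annihilates the corresponding gradient and so has rank at most one. Thus $\alpha_i\beta_i'=-\beta_i^2-\alpha_i$. For $i=1$, this gives $\beta_1=\cot\phi$ after a shift of $\phi$. For $i=2$, substituting $\beta_2=\alpha_2\cot\phi$ gives $\alpha_2=1$.

It follows that on each of the two spheres, the Hessian of $\cos\phi$ is $-\cos\phi$ times the metric. So $\cos\phi$ is locally linear in each of the unit vectors $\xi_i=x_i/|x_i|$, and
$$\cos\phi=\langle\xi_1,M\xi_2\rangle$$
for a matrix $M$. Since $\alpha_1=1$, we have $|M\xi_2|^2=\cos^2\phi+\sin^2\phi=1$ on an open set, so $M$ is orthogonal. The second copy has the same form, with an orthogonal matrix $M'$.

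The value of $\phi$ is the same at the two prescribed points, so there is $O\in O(3)$ with $O\xi_1=\xi_1'$ and $OM\xi_2=M'\xi_2'$. The map $(O,M'^\top OM)$ matches both the points and the function $\phi$. This completes the proof of Lemma 8. ∎

### C.4 Proof of Theorem 1

Let $R$ be the rigid motion associated with a pair $p,p'$ over a good point. Then $(T_Q1)\circ R=T_P1$ near $p$, and hence everywhere by analyticity. Convolution with a Gaussian is injective on finite measures, so $R_\#P=Q$.

Now let $c_P(x)=c_Q(y)$. By Lemma 7(2), the density of regular points, and Lemma 8, there are pairs $(p_m,p_m')\to(x,y)$ lying over good points. Their motions satisfy $R_mp_m=p_m'$ and $(R_m)_\#P=Q$. A subsequence converges to a rigid motion $R$ with $Rx=y$ and $R_\#P=Q$. ∎

## Appendix D. Proofs for Sections 3 and 4

### D.1 Proof of Corollary 3

Regard node outputs and tree features as continuous functions of $(P,x)$, where $x\in\mathcal X$ and $P$ ranges over all probability measures on $\mathcal X$. The operator $T_P$ is a contraction in the uniform norm. On compact sets, ReLU networks approximate polynomials, and polynomials approximate ReLU networks. By induction on the depth of the network or of the tree, the node outputs and the algebra $\mathcal T$ have the same uniform closure.

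In particular, graph outputs approximate every polynomial in finitely many tree densities. By Theorem 1, these polynomials separate the congruence classes in $\mathcal P$. The Stone–Weierstrass theorem gives (a).

For fixed $P$, the same theorem shows that the closure of the node outputs consists of the continuous functions that are constant on color classes. A rigid motion preserving $P$ preserves colors. Conversely, by Theorem 1 with $Q=P$, points of equal color are related by such a motion. This gives (b). ∎

### D.2 Proof of Theorem 4(a)

Put $\alpha=\lambda_n/n\le1$. For a tree $\tau$ with $v\le n$ vertices, let $\hat t_\tau$ be the number of injective homomorphisms $\tau\to G_n$, divided by $n(n-1)\cdots(n-v+1)\,\alpha^{v-1}$. Then $\mathbb E\hat t_\tau=t(\tau,P)$. Set $\hat t_\tau=0$ if $v>n$.

Copies of $\tau$ on disjoint vertex sets are independent. There are $O(n^{2v-j})$ pairs of copies sharing $j\ge1$ vertices, and such a pair shares at most $j-1$ edges. Hence, uniformly in $P$,
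$$\operatorname{Var}\hat t_\tau\le C_\tau\sum_{j=1}^vn^{-j}\alpha^{1-j}=\frac{C_\tau}{n}\sum_{j=1}^v\lambda_n^{1-j}\to0 .$$

Enumerate the trees, and give sequences the metric $\varrho(a,b)=\sum_m2^{-m}\min(1,|a_m-b_m|)$. Let $\hat P_n$ minimize $\varrho(\hat t,t(\cdot,Q))$ over $Q\in\mathcal P$. Then
$$\varrho\big(t(\cdot,\hat P_n),t(\cdot,P)\big)\le2\varrho\big(\hat t,t(\cdot,P)\big),$$
and the right side tends to zero in probability, uniformly in $P$.

By Theorem 1 and compactness, for each $\epsilon>0$ the quantity $\varrho(t(\cdot,Q),t(\cdot,P))$ is bounded away from zero on the pairs in $\mathcal P$ with $\mathsf d(P,Q)\ge\epsilon$. Since $\mathsf d$ is bounded on $\mathcal P$, the claim follows. ∎

### D.3 Proof of Theorem 4(b)

Pass to a subsequence on which $\lambda_n\le n^{-\delta}$ for some $\delta>0$. Choose integers $m>1/\delta$ and $j>2/\delta$.

**The two densities.** Let $M$ be the number of connected graphs with at most $(j+1)m$ vertices. Take a continuous injective family of smooth radial densities in the unit ball, indexed by $\theta\in S^M$. Such a family is obtained by perturbing one density by small multiples of $M+1$ linearly independent radial functions of integral zero. Push the family forward by a diagonal matrix with distinct positive entries, obtaining admissible distributions $P_\theta$.

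A congruence between two members must commute with their common covariance, so it can only change the signs of coordinates. Such a map fixes every member, so the members are pairwise non-congruent. We scale and translate the whole family into $\mathcal X$. By the Borsuk–Ulam theorem, some pair $P=P_\theta$, $Q=P_{-\theta}$ has equal densities for all $M$ graphs.

**The likelihood.** In either model, the expected number of trees on $m+1$ vertices is $O(n\lambda_n^m)=o(1)$. It therefore suffices to show that the likelihood ratio tends to one, uniformly over graphs $G$ whose components have at most $m$ vertices. We use the interpolation method of Barvinok (2016).

With $\alpha=\lambda_n/n$ and $W_{ab}=W(x_a,x_b)$, the probability of $G$ is $\alpha^{|E(G)|}Z_P(1)$, where
$$Z_P(z)=\mathbb E\prod_{ab\in E(G)}W_{ab}\prod_{ab\notin E(G)}(1-z\alpha W_{ab}).$$
Adding $i$ edges to $G$ creates components with at most $(i+1)m$ vertices. Densities multiply over components, so $Z_P$ and $Z_Q$ have the same coefficients up to degree $j$.

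**A zero-free disc.** Reweight the law of the positions by $\prod_{ab\in E(G)}W_{ab}$. Distinct components of $G$ remain independent. Call two non-edges *adjacent* if they touch a common component. Each non-edge is adjacent to at most $D=2mn$ non-edges, including itself.

Expanding the second product expresses $Z_P(z)/Z_P(0)$ as a polymer partition function. The polymers are the connected sets $\gamma$ of non-edges, and their weights satisfy $|w(\gamma)|\le(|z|\alpha)^{|\gamma|}$. Two polymers are incompatible if they contain adjacent non-edges. By Kotecký and Preiss (1986), the partition function is nonzero provided that, for every $\gamma$,
$$\sum_{\gamma'\text{ incompatible with }\gamma}|w(\gamma')|\,e^{|\gamma'|}\le|\gamma| .$$
At most $(eD)^{l-1}$ connected sets of size $l$ contain a given non-edge (Borgs et al., 2013). The sum is thus at most $|\gamma|\sum_{l\ge1}(e^2D|z|\alpha)^l$. It follows that $Z_P$, and likewise $Z_Q$, has no zeros with $|z|\le\rho_n:=(4e^2m\lambda_n)^{-1}$.

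**Comparison.** For large $n$ we have $\rho_n>2$. Summing over the at most $n^2/2$ roots $\zeta$ of $Z_P$,
$$\log\frac{Z_P(1)}{Z_P(0)}=-\sum_{i\ge1}\frac1i\sum_\zeta\zeta^{-i}.$$
The terms with $i\le j$ are determined by the coefficients up to degree $j$, so they agree for $P$ and $Q$. Therefore
$$|\log Z_P(1)-\log Z_Q(1)|\le n^2\sum_{i>j}\rho_n^{-i}=O(n^{2-j\delta})\to0 .\qquad∎$$

### D.4 Proof of Proposition 5

Put $u=|x|^2$. Direct calculation gives
$$\Delta F=0,\qquad|\nabla F|^2=16u^3,\qquad\langle\nabla F,\nabla u\rangle=8F .\tag{13}$$
On each sphere, the range of $F$ is $[-u^2,u^2]$. Being harmonic and homogeneous of degree four, $F$ is orthogonal on each sphere to all polynomials of lower degree. Hence $P_\pm$ are probability measures with mean zero and the same scalar covariance.

**Equal tree densities.** Let $\mathcal C$ be the algebra of continuous functions of $(u,F)$ on the unit ball. The substitution $F\mapsto-F$ defines an involution $\phi\mapsto\phi^\sharp$ of $\mathcal C$ that preserves products and the uniform norm. By (13), the Laplacian preserves $\mathbb R[u,F]$ and commutes with $\sharp$ there.

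The harmonic components of a homogeneous polynomial are obtained from it using only $\Delta$ and multiplication by $u$. Thus $\mathbb R[u,F]$ is spanned by products $u^lh$, where $h\in\mathbb R[u,F]$ is harmonic and homogeneous. The polynomial $h^\sharp$ is harmonic of the same degree.

Let $K\phi=\int W(\cdot,y)\phi(y)\eta(y)\,dy$. By the Funk–Hecke formula, $K(u^lh)=\psi(u)h$ for a continuous function $\psi$ that depends only on $l$ and $\deg h$. Also, $\int u^lh\,\eta=0$ unless $h$ is constant. By density, $K$ preserves $\mathcal C$ and commutes with $\sharp$, and $\int\phi^\sharp\eta=\int\phi\,\eta$ for all $\phi\in\mathcal C$.

Since $T_{P_\pm}\phi=K((1\pm F)\phi)$, induction gives $\tau_{P_-}=(\tau_{P_+})^\sharp$ on the unit ball for every rooted tree $\tau$. Integrating against $(1-F)\eta$ shows that the tree densities agree.

**Non-congruence.** A congruence would fix the mean, and so would be an orthogonal map $R$ with $F\circ R=-F$. On the three-dimensional subspace $\{q=0\}$ we have $F=-u^2$. Hence $F=u^2$ on the image of this subspace under $R$.

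The equation $F=u^2$ says that $|p|=|q|$ and $p\perp q$. A three-dimensional subspace with this property is the graph $q=Jp$ of a matrix that is both orthogonal and skew. No such $3\times3$ matrix exists.

**Higher dimensions.** For $d>6$, take the products of $P_\pm$ with one smooth, centered, compactly supported density on $\mathbb R^{d-6}$. Choose its covariance eigenvalues to be distinct from each other and from that of $P_\pm$, so that the products have $d-5$ distinct eigenvalues. Tree densities multiply under products, so they still agree. A congruence would preserve the six-dimensional eigenspace, and would thus give a congruence of $P_+$ with $P_-$. ∎
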